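\documentclass[a4paper,12pt]{amsart}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^\mathsf{T}}
\newcommand{\Pac}{\mathcal P}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sign}{sign}

\title[Four axioms for the halfspace depth]{Four axioms characterize the halfspace depth of densities up to a monotone transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that a depth for absolutely continuous distributions in $\R^d$, $d\geq2$, is invariant under similarities, continuous in total variation and quasi-concave, and that the depth of a point never drops when probability mass moves straight towards that point. We prove that such a depth is a non-decreasing function of the halfspace depth. Consequently, no depth with these four properties characterizes distributions. If either of the last two properties is given up, characterization becomes possible.
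\end{abstract}

\maketitle

Let $X$ be a random vector in $\R^d$, $d\geq2$, let $P$ be its distribution, and write $S$ for the unit sphere of the Euclidean norm $|\cdot|$. \citet{Tukey1975} measured the centrality of a point $x\in\R^d$ by its halfspace depth
\[ D(x;P)=\inf_{u\in S}\PP\left(u\tr X\geq u\tr x\right). \]
The upper level sets of $D(\cdot;P)$ are convex, and serve as multivariate quantile regions \citep{Donoho_Gasko1992}. Many other depths have been proposed since, and the properties expected of them were codified by \citet{Liu1990}, \citet{Zuo_Serfling2000}, and \citet{Serfling2006}.

It was long hoped that $D(\cdot;P)$ determines $P$, as the quantiles do on the line. This is true for empirical measures \citep{Struyf_Rousseeuw1999} and under smoothness conditions on the depth contours \citep{Kong_Zuo2010, Nagy_etal2019}. In general it is false: \citet{Nagy2021} found two stable distributions with the same halfspace depth. Since inference based on a depth cannot separate distributions that the depth does not separate, one would like to know whether this defect is an accident of Tukey's formula. Could another formula keep the virtues of $D$ and lose no information? The zonoid depth of \citet{Koshevoy_Mosler1997} does determine the distribution, but it requires a finite mean and is sensitive to distant outliers.

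We show that four of the virtues of $D$ already force Tukey's formula. Let $\Pac$ be the set of absolutely continuous probability distributions in $\R^d$. For a function $\Delta\colon\R^d\times\Pac\to\R$ consider the following axioms, in which $X\sim P\in\Pac$ and $x\in\R^d$ are arbitrary.
\begin{itemize}
\item[(A1)] \emph{Invariance.} If $A$ is a translation, a rotation, or a dilation $y\mapsto cy$ with $c>0$, and $A(X)\sim Q$, then $\Delta(A(x);Q)=\Delta(x;P)$.
\item[(A2)] \emph{Continuity.} The map $P\mapsto\Delta(x;P)$ is continuous in total variation.
\item[(A3)] \emph{Quasi-concavity.} All upper level sets of $\Delta(\cdot;P)$ are convex.
\item[(A4)] \emph{Monotonicity.} If $U$ is a random variable with values in $(0,1]$, possibly dependent on $X$, and $x+U(X-x)\sim Q\in\Pac$, then $\Delta(x;Q)\geq\Delta(x;P)$.
\end{itemize}
The first two axioms are weak forms of affine invariance and of continuity under weak convergence, and the third is standard. The fourth is not on the usual lists. It says that a point does not become less central when the observations come closer to it along straight lines. We shall see that, given (A1) and (A2), it holds exactly when $\Delta(x;P)$ depends only on the distribution of the direction $(X-x)/|X-x|$. It therefore describes the depths that are built from multivariate signs. Besides $D$, these include the simplicial depth \citep{Liu1990}, the spatial depth \citep{Vardi_Zhang2000, Serfling2002}, and the spherical depth \citep{Elmore_etal2006}. Depths that also use the distances $|X-x|$, such as the zonoid depth, are excluded.

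The closest earlier result known to us is due to \citet{Schnider2023}. He showed that depths of finite point sets which are superadditive in the data, and satisfy some normalizing conditions, lie between the Tverberg depth and the halfspace depth. \citet{Dyckerhoff2004} studied depths that are assumed to be infima of univariate depths of projections, and \citet{Chambers2009} axiomatized univariate quantiles. Our axioms mention neither halfspaces, nor projections, nor mixtures of distributions.

\begin{theorem}\label{main}
Let $d\geq2$. A function $\Delta\colon\R^d\times\Pac\to\R$ satisfies \textup{(A1)--(A4)} if and only if there is a continuous non-decreasing function $\psi\colon[0,1/2]\to\R$ such that
\[ \Delta(x;P)=\psi\left(D(x;P)\right)\quad\mbox{for all }x\in\R^d\mbox{ and }P\in\Pac. \]
\end{theorem}

\begin{proof}
The halfspace depth is affine invariant, Lipschitz in total variation, and quasi-concave. The operation in (A4) preserves the mass of each halfspace with $x$ on its boundary. Hence $\psi(D)$ satisfies the axioms.

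Conversely, let $\Delta$ satisfy (A1)--(A4). We shall regard $\Delta$ as a functional of a density on $S$, and examine a sublevel set of this functional through its nearest points in $L^2$, in the manner of proximal analysis \citep{Clarke_etal1998}. Quasi-concavity forces the normal vectors to be sign functions of hemispheres. Such normals cannot turn smoothly in $L^2$, and this makes the complement of the sublevel set locally convex.

\step{Step 1. Reduction to the sphere.}
Let $X\sim P\in\Pac$ and $X'\sim P'\in\Pac$ be such that $X/|X|$ and $X'/|X'|$ have the same distribution. We may realize them as $X=R\Theta$ and $X'=R'\Theta$, with a common $\Theta\in S$ and $R,R'>0$. The vector $X_n=\min\{nR,R'\}\Theta$ always equals $nX$ or $X'$, so its distribution $P_n$ belongs to $\Pac$. By (A4) applied to $nX$, and by (A1), we have $\Delta(0;P_n)\geq\Delta(0;P)$. Since $\PP(X_n\neq X')\to0$, axiom (A2) gives $\Delta(0;P')\geq\Delta(0;P)$. By symmetry, equality holds.

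Let $\sigma$ be the uniform probability measure on $S$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|_q$, and densities on $S$, all refer to $\sigma$. Functions on $S$ are extended to $\R^d\setminus\{0\}$ so as to be homogeneous of degree zero. For $w\in L^1(\R^d)$ and $x\in\R^d$ put
\[ \pi_xw(\theta)=\omega\int_0^\infty w(x+r\theta)\,r^{d-1}\,\mathrm dr\quad\mbox{for }\theta\in S, \]
where $\omega$ is the surface area of $S$. Then $\|\pi_xw\|_1\leq\int|w|$, and therefore $x\mapsto\pi_xw$ is continuous into $L^1(\sigma)$. If $P$ has density $p$, then $\pi_xp$ is the density of $(X-x)/|X-x|$. By the previous paragraph and translation invariance,
\[ \Delta(x;P)=\Psi(\pi_xp) \]
for a functional $\Psi$ on the probability densities on $S$. For $f\in L^1(\sigma)$ let $\bar f$ be equal to $f/\vol(B)$ on the unit ball $B$, and to zero elsewhere. Then $\pi_0\bar f=f$, and $f\mapsto\bar f$ is an isometry into $L^1(\R^d)$. Thus $\Psi$ is defined at every probability density on $S$, is continuous in $L^1(\sigma)$, and is invariant under rotations.

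For $u\in S$ write $h_u(\theta)=\sign(u\tr\theta)$. The map $u\mapsto h_u$ is continuous into $L^2(\sigma)$, and
\begin{equation}\label{snow}
\ip{h_u}{1}=0,\qquad \|h_u\|_2=1,\qquad \ip{h_u}{h_v}=1-\|h_u-h_v\|_1 .
\end{equation}
The functional $T(f)=\min_{u\in S}\ip{f}{h_u}$ is concave and continuous on $L^1(\sigma)$, and $T(\pi_xp)=2D(x;P)-1$.

Let $\G$ be the convex set of bounded probability densities $g$ on $S$ whose essential infimum $m(g)$ is positive. The main task is to prove that, for $f_*,g_*\in\G$,
\begin{equation}\label{claim}
T(g_*)<T(f_*)\quad\mbox{implies}\quad\Psi(g_*)\leq\Psi(f_*).
\end{equation}
Fix $f_*\in\G$. Let $F$ be the set of probability densities $f\in L^2(\sigma)$ with $\Psi(f)\leq\Psi(f_*)$. It is non-empty, closed in $L^2(\sigma)$, and invariant under rotations. Set
\[ \rho(g)=\inf_{f\in F}\|g-f\|_2,\qquad \N=\left\{g\in\G\colon 0<\rho(g)<m(g)/2\right\}. \]
The function $\rho$ is $1$-Lipschitz in $L^2(\sigma)$. If $g\in\N$, then $g+v\in\N$ whenever $\ip{v}{1}=0$ and $\|v\|_\infty$ is small enough.

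\step{Step 2. If $g\in\N$, $f\in F$ and $\|g-f\|_2=\rho(g)$, then $g-f=\rho(g)h_u$ for some $u\in S$.}
Write $\phi=g-f$ and $m=m(g)$, and choose finite Borel versions with $f\geq0$ and $g\geq m$ everywhere. Note that $\phi$ is locally integrable in $\R^d$. Fix $e\in S$. Let $\mathcal W$ be the convex cone of bounded, compactly supported Borel functions $w\geq0$ on $\R^d$ that vanish outside $\{f\geq\eta\}$ for some $\eta>0$.

Take $w\in\mathcal W$. Each $\pi_xw$ is bounded, and $k=f-\eps\pi_0w$ is non-negative for all small $\eps>0$. We keep the mass $\eps w$ in place and send the rest far away. That is, we consider the probability densities $p_n(y)=\eps w(y)+n^{-d}\,\bar k(y/n)$ in $\R^d$. They satisfy $\pi_xp_n=\eps\pi_xw+\pi_{x/n}\bar k$. In particular, $\pi_0p_n=f$, and
\[ \pi_{\pm e}\,p_n\to f+\eps\xi_\pm\ \mbox{ in }L^1(\sigma),\qquad\mbox{where }\ \xi_\pm=\pi_{\pm e}w-\pi_0w . \]
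By (A3), $\Psi(f)\geq\min_\pm\Psi(\pi_{\pm e}\,p_n)$. Letting $n\to\infty$, we see that at least one of the densities $f+\eps\xi_\pm$ lies in $F$. For that sign, $\|\phi-\eps\xi_\pm\|_2\geq\|\phi\|_2$. Letting $\eps\to0$, we conclude that the two numbers
\[ \ip{\phi}{\xi_\pm}=\int_{\R^d}\left(\phi(y\mp e)-\phi(y)\right)w(y)\,\mathrm dy \]
are not both positive. As $w$ runs through $\mathcal W$, these pairs of numbers thus form a convex cone in $\R^2$ that misses the open positive quadrant. Separating the two sets by a line, we find $\lambda=\lambda(e)\in[0,1]$ such that $\lambda\ip{\phi}{\xi_+}+(1-\lambda)\ip{\phi}{\xi_-}\leq0$ for all $w\in\mathcal W$. Hence
\[ \lambda\phi(y-e)+(1-\lambda)\phi(y+e)\leq\phi(y)\quad\mbox{for almost all $y$ with }f(y)>0. \]

Put $\chi=\min\{\phi,m\}$. Where $\phi(y)<m$ we have $f(y)>0$, and the last inequality carries over to $\chi$. Where $\phi(y)\geq m$, it holds for $\chi$ trivially. By homogeneity, for every $s>0$,
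\begin{equation}\label{super}
\lambda\chi(y-se)+(1-\lambda)\chi(y+se)\leq\chi(y)\quad\mbox{for almost all }y\in\R^d.
\end{equation}
Let $\tilde\chi$ be the convolution of $\chi$ with any smooth, compactly supported probability density. It satisfies \eqref{super} for all $y$ and all $s>0$. If $\lambda\neq1/2$, we let $s\to0$ and obtain $(1-2\lambda)\partial_e\tilde\chi\leq0$.

If $\lambda=1/2$, then $s\mapsto\tilde\chi(y+se)$ is concave on $\R$ for each $y$. As $s\to\pm\infty$, homogeneity shows that $|\tilde\chi(y+se)|$ is at most a constant times the average of $|\chi|$ over a cap of $S$ with centre $\pm e$ and radius of order $1/|s|$. These averages are bounded if $e$ and $-e$ are Lebesgue points of $\chi$ on $S$, which is the case for almost all $e$. A bounded concave function on $\R$ is constant, so that $\partial_e\tilde\chi=0$ for such $e$.

In both cases, for almost every $e\in S$ the distributional derivative $\partial_e\chi$ is either non-negative or non-positive. The set $C=\{e\in\R^d\colon\partial_e\chi\geq0\}$ is a closed convex cone, and we have shown that $C\cup(-C)=\R^d$. If $C\neq\R^d$, then $C$ lies in a halfspace $\{e\colon u\tr e\geq0\}$, and must be equal to it, because the interior of that halfspace misses $-C$. In any case there is $u\in S$ such that $\partial_u\chi\geq0$, and $\partial_e\chi=0$ for all $e$ orthogonal to $u$. So $\chi(y)$ is almost everywhere a non-decreasing function of $u\tr y$. By homogeneity, $\chi=c_0+c_1h_u$ with $c_1\geq0$.

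It follows that the set $\{\phi\geq m\}=\{\chi=m\}$ has $\sigma$-measure $0$, $1/2$ or $1$. By Chebyshev's inequality its measure is at most $\rho(g)^2/m^2<1/4$. Hence $\phi=\chi$ almost everywhere. Finally, $c_0=\ip{\phi}{1}=0$ and $c_1=\|\phi\|_2=\rho(g)$.

\step{Step 3. For every $g\in\N$ there is $u\in S$ with $g-\rho(g)h_u\in F$.}
We use the variational principle of \citet{Stegall1978}, see also \citet[Chapter~5]{Phelps1993}. Let $K$ be a closed bounded convex subset of a Banach space that has the Radon--Nikod\'ym property, as every weakly compact convex set does. Let $J\colon K\to(-\infty,\infty]$ be lower semicontinuous in norm, bounded below, and not identically infinite. The principle states that there are continuous linear functionals $\ell$ of arbitrarily small norm for which $J-\ell$ attains its minimum on $K$.

Take the Banach space $L^1(\sigma)$ and its weakly compact convex subset
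\[ K=\left\{f\colon\|g-f\|_2\leq\rho(g)+2\right\}. \]
Let $J(f)=\|g-f\|_2^2$ for $f\in K\cap F$, and $J(f)=\infty$ otherwise. This function is lower semicontinuous by Fatou's lemma and the continuity of $\Psi$. We obtain $v_n\in L^\infty(\sigma)$ with $\|v_n\|_\infty\to0$ such that $J(f)-2\ip{v_n}{f}$ attains its minimum. All elements of $F$ have the same integral, so we may assume that $\ip{v_n}{1}=0$. On $K\cap F$ the minimized expression differs from $\|g+v_n-f\|_2^2$ by a constant. For large $n$, the elements of $F\setminus K$ are at distance at least $\rho(g+v_n)+1$ from $g+v_n$. Hence $g+v_n$ has a nearest point in $F$, and it belongs to $\N$. By Step~2, $g+v_n-\rho(g+v_n)h_{u_n}\in F$ for some $u_n\in S$. It remains to pass to a convergent subsequence of $u_n$.

\step{Step 4. Let $g\in\N$, let $u$ be as in Step~3, and let $\xi\in L^\infty(\sigma)$ satisfy $\ip{\xi}{1}=0$. Then}
\begin{equation}\label{flat}
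\rho(g+s\xi)\leq\rho(g)+s\ip{\xi}{h_u}+O(|s|^3)\quad\mbox{as }s\to0.
\end{equation}
The point is that there is no term of second order. Write $r=\rho(g)$ and $b=\ip{\xi}{h_u}$, and put
\[ g_s=g-\frac r2h_u+s\xi,\qquad r_s=\rho(g_s). \]
Since $g-rh_u\in F$, the triangle inequality gives $r_0=r/2$, and
\begin{equation}\label{upper}
r_s\leq\left\|\frac r2h_u+s\xi\right\|_2=\frac r2+sb+O(s^2).
\end{equation}
We have $m(g_0)\geq m(g)-r/2>3r/2$, so $g_s\in\N$ for small $|s|$. By Step~3 there are $u_s\in S$ with $f_s=g_s-r_sh_{u_s}\in F$. Let $\tau_s=\|h_{u_s}-h_u\|_1$, so that
\begin{equation}\label{slope}
\left|\ip{\xi}{h_{u_s}}-b\right|\leq\|\xi\|_\infty\tau_s .
\end{equation}
Because $f_s\in F$, its distance from $g$ is at least $r$. Expanding the square by means of \eqref{snow} and \eqref{slope}, we get
\[
\begin{aligned}
r^2\leq\|g-f_s\|_2^2&=\left\|\frac r2h_u+r_sh_{u_s}-s\xi\right\|_2^2\\
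&\leq\left(\frac r2+r_s-sb\right)^2-r_s\tau_s\left(r-2|s|\,\|\xi\|_\infty\right)+s^2\|\xi\|_2^2 .
\end{aligned}
\]
For small $|s|$ the number $r/2+r_s-sb$ is positive, and by \eqref{upper} its square is at most $r^2+O(s^2)$. As $r_s\to r/2>0$, it follows that $\tau_s=O(s^2)$.

The function $s\mapsto r_s$ is Lipschitz. The non-negative function $t\mapsto\|g_t-f_s\|_2-r_t$ vanishes at $t=s$. Hence, for almost all small $s$,
\[ \frac{\mathrm dr_s}{\mathrm ds}=\ip{\xi}{h_{u_s}}=b+O(s^2), \]
by \eqref{slope}. Integration gives $r_s=r/2+sb+O(|s|^3)$. This proves \eqref{flat}, since $\rho(g+s\xi)\leq r_s+r/2$.

\step{Step 5. Convexity.}
For $g,g'\in\G$ write $g\sim g'$ if the segment $[g,g']$ does not meet $F$. For $\delta>0$ put $\rho_\delta=\min\{\rho,\delta/2\}$. We claim that
\begin{equation}\label{concave}
\rho_\delta\mbox{ is concave on }[g,g']\quad\mbox{if }g\sim g'\mbox{ and }m(g),m(g')\geq\delta .
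\end{equation}
Let $z(t)=\rho_\delta((1-t)g+tg')$. At every $t\in(0,1)$ we have $z(t+s)+z(t-s)-2z(t)\leq o(s^2)$ as $s\to0$. Indeed, this is trivial if $z(t)=\delta/2$. Otherwise the corresponding density lies in $\N$, and \eqref{flat} applies. Suppose that $z$ fell below its chord $l$ over some interval $[t_1,t_2]$. For small $\eta>0$ the function $z(t)-l(t)+\eta(t-t_1)(t_2-t)$ would then attain its minimum over $[t_1,t_2]$ at an interior point. Its second differences there would be both non-negative and at most $-2\eta s^2+o(s^2)$, which is impossible. This proves \eqref{concave}.

Next, the relation $\sim$ is transitive, by the classical passage from local to global convexity \citep{Tietze1928}. Let $g\sim g'$ and $g'\sim g''$, and let $\delta>0$ be a common lower bound of the three densities. The set of those $q\in[g',g'']$ for which $g\sim q$ contains $g'$, and it is relatively open because $\rho$ is Lipschitz. For each such $q$, \eqref{concave} shows that on $[g,q]$
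\[ \rho\geq\min\Bigl\{\rho_\delta(g),\ \min_{[g',g'']}\rho_\delta\Bigr\}>0 . \]
This bound does not depend on $q$, so the set is also closed. Therefore $g\sim g''$.

If $g\in\G\setminus F$, all rotated densities $g\circ A$ are at the same distance $\rho(g)>0$ from $F$. Two of them are thus related by $\sim$ as soon as their distance is less than $\rho(g)$. The map $A\mapsto g\circ A$ is continuous into $L^2(\sigma)$, and the rotation group is connected. By transitivity,
\begin{equation}\label{rot}
g\sim g\circ A\quad\mbox{for all }g\in\G\setminus F\mbox{ and all rotations }A.
\end{equation}

\step{Step 6. Conclusion.}
Suppose that \eqref{claim} fails, so that $T(g_*)<T(f_*)$ for some $g_*\in\G\setminus F$. Put $\delta=\min\{m(g_*),m(f_*)\}$ and $q_t=(1-t)g_*+tf_*$. Let $t_0\in(0,1]$ be the smallest $t\geq0$ with $q_t\in F$. For $t<t_0$ close to $t_0$ we have $0<\rho(q_t)<\delta/2$, so $q_t\in\N$. Let $u$ be the vector that Step~3 provides for $q_t$. Rotations act transitively on $S$, so some rotated copy $g'$ of $g_*$ satisfies $\ip{g'}{h_u}=T(g_*)$. We have $q_t\sim g_*$, and $g_*\sim g'$ by \eqref{rot}. Hence $q_t\sim g'$. Now \eqref{concave}, together with \eqref{flat} for $\xi=g'-q_t$, gives
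\[ 0<\rho_\delta(g')\leq\rho(q_t)+\ip{g'-q_t}{h_u}\leq\rho(q_t)+T(g_*)-T(q_t). \]
Letting $t\uparrow t_0$ we obtain $T(q_{t_0})\leq T(g_*)$. But $T$ is concave, so
\[ T(q_{t_0})\geq(1-t_0)T(g_*)+t_0T(f_*)>T(g_*). \]
This contradiction proves \eqref{claim}.

Both $T$ and $\Psi$ are continuous in $L^1(\sigma)$, and $\G$ is dense among the probability densities on $S$. Thus $T(g)<T(f)$ implies $\Psi(g)\leq\Psi(f)$ for all such densities $f$ and $g$. The same conclusion holds if $T(g)=T(f)$. If the common value is negative, replace $f$ by $(1-\eps)f+\eps$, which increases $T$, and let $\eps\to0$. If it is zero, then $\ip{g}{h_u}=0$ for all $u$, and we instead replace $g$ by $(1-\eps)g+\eps(1-h_v)$ with a fixed $v\in S$, at which $T$ equals $-\eps$.

So $\Psi$ is a non-decreasing function of $T$. Since $T(1+(2\alpha-1)h_v)=2\alpha-1$ for $\alpha\in[0,1/2]$, the theorem holds with the continuous function $\psi(\alpha)=\Psi(1+(2\alpha-1)h_v)$.
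\end{proof}

In particular, a depth that satisfies (A1)--(A4) is automatically affine invariant. Theorem~\ref{main} also explains why the simplicial and the spatial depth can have non-convex level sets (see \citealp{Zuo_Serfling2000}, and \citealp{Nagy2017}, for examples). Under (A1), (A2) and (A4), every depth that is not a non-decreasing function of $D$ has a non-convex upper level set for some $P\in\Pac$.

We return to the question from which we started. Say that $\Delta$ characterizes a class of distributions if the map $P\mapsto\Delta(\cdot;P)$ is injective on that class.

\begin{theorem}\label{impossible}
Let $d\geq2$. No function $\Delta$ that satisfies \textup{(A1)--(A4)} characterizes $\Pac$. Moreover, a single pair of distinct distributions $P,Q\in\Pac$ has $\Delta(\cdot;P)=\Delta(\cdot;Q)$ for all such $\Delta$.
\end{theorem}

\begin{proof}
\citet{Nagy2021} proved that $\exp(-(\sum_j|t_j|)^{1/2})$ and $\exp(-\sum_j|t_j|^{1/2})$ are the characteristic functions of two distributions $P\neq Q$ in $\R^d$ with $D(\cdot;P)=D(\cdot;Q)$. Both functions are integrable, so $P,Q\in\Pac$. Now apply Theorem~\ref{main}.
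\end{proof}

An invariant and continuous depth on $\Pac$ thus cannot be quasi-concave, monotone, and characterizing at once. The halfspace depth has the first two of these properties. The other two pairs are attainable as well, by much simpler arguments. They rest on the theorem of \citet{Koltchinskii1997} that spatial distribution functions determine distributions. Part~(i) below combines it with the known principle that a convex function bounded from below is determined, up to a constant, by the length of its gradient \citep{Boulmezaoud_etal2018}; we claim no novelty for that part. The depth in part~(ii) is a moment-free modification of the affine invariant $L^2$-depth of \citet{Zuo_Serfling2000}.

\begin{theorem}\label{possible}
Let $d\geq2$.
\begin{itemize}
\item[(i)] The spatial depth $1-\left|\E\left((X-x)/|X-x|\right)\right|$ satisfies \textup{(A1)}, \textup{(A2)} and \textup{(A4)}, and characterizes $\Pac$.
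\item[(ii)] There is a depth $\Delta$ with values in $[0,1]$, defined for all Borel probability measures in $\R^d$, that characterizes all of them. It is affine invariant and quasi-concave, vanishes at infinity, and equals one at every centre of halfspace symmetry. If $P_n\to P$ weakly and $P\in\Pac$, then $\Delta(x;P_n)\to\Delta(x;P)$ for all $x$. In particular, its restriction to $\Pac$ satisfies \textup{(A1)--(A3)}.
\end{itemize}
\end{theorem}

\begin{proof}
For any $P$, the function $x\mapsto\E(|X-x|-|X|)$ is finite and convex. By dominated convergence, its ratio to $|x|$ tends to one at infinity. Subtract its minimum and call the result $V_P$. We first recall why $V_P$ determines $P$, in any dimension. Let $\mathcal S_0$ consist of the functions whose Fourier transforms are smooth with compact support in $\R^d\setminus\{0\}$. Each $\varphi\in\mathcal S_0$ has integral zero, so $\int V_P(x)\varphi(x)\,\mathrm dx=\int(|\cdot|*\varphi)\,\mathrm dP$. Away from the origin, the Fourier transform of $|\cdot|$ is a non-zero multiple of $|t|^{-d-1}$, so convolution with $|\cdot|$ maps $\mathcal S_0$ onto itself. Hence $V_P$ determines the characteristic function of $P$.

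(i) The three axioms are evident. For $P\in\Pac$ the function $V_P$ is differentiable, and the spatial depth equals $1-|\nabla V_P|$. Suppose that $P,Q\in\Pac$ satisfy $|\nabla V_P|=|\nabla V_Q|$, and let $c>1$. The function $V_P-cV_Q$ tends to $-\infty$ at infinity, so it attains its maximum at some point. There $\nabla V_P=c\nabla V_Q$, and both gradients must vanish. By convexity both functions vanish at that point too, and thus $V_P\leq cV_Q$ everywhere. Letting $c\downarrow1$ and exchanging $P$ and $Q$, we get $V_P=V_Q$.

(ii) Suppose first that $P$ is not concentrated in a hyperplane. Let $Z$ be the difference of two independent copies of $X$, and put
\[ \kappa_P=\frac12\min_{u\in S}\PP(u\tr Z\neq0),\qquad L_P(u)=\E\min\{1,|u\tr Z|\}\quad\mbox{for }u\in\R^d. \]
The minimum is attained by lower semicontinuity, so $\kappa_P>0$. The function $L_P$ is continuous. On each ray from the origin it is concave, and it increases from zero to a limit of at least $2\kappa_P$. It therefore takes the value $\kappa_P$ exactly once on each ray. The set $K_P=\{L_P\leq\kappa_P\}$ is closed and star-shaped, and contains no ray, so it is a compact neighbourhood of the origin. Define a Euclidean norm and a convex function by
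\[ |x|_P^2=\frac1{\vol(K_P)}\int_{K_P}(u\tr x)^2\,\mathrm du,\qquad W_P(x)=\sup_{y\in\R^d}\E\left(|X-x|_P-|X-y|_P\right), \]
and set $\Delta(x;P)=1/(1+W_P(x))$. If $MX+a\sim Q$ for an invertible matrix $M$ and $a\in\R^d$, then $M\tr K_Q=K_P$ and $|Mx|_Q=|x|_P$. So $\Delta$ is affine invariant. For a general $P$, carry out this construction within the affine hull of the support of $P$, and put $\Delta=0$ outside it. For a point mass, $\Delta$ is the indicator of the point.

This depth is quasi-concave and vanishes at infinity. If $x$ is a centre of halfspace symmetry, that is, $D(x;P)\geq1/2$, then $u\tr x$ is a median of $u\tr X$ for every $u$. Hence $\E(|u\tr(X-x)|-|u\tr(X-y)|)\leq0$ for all $u$ and $y$. Averaging over a suitable Gaussian vector $u$ gives $W_P(x)=0$.

From $\Delta(\cdot;P)$ we recover the affine hull of the support, as the set $\{\Delta>0\}$. We then recover the norm, since $W_P(x+sv)/s\to|v|_P$ as $s\to\infty$. In coordinates that are orthonormal for this norm, $W_P$ is the function $V_P$. So $\Delta(\cdot;P)$ determines $P$.

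Finally, let $P_n\to P\in\Pac$ weakly, and let $Z_n$ correspond to $P_n$. If $u_n\to u$, then $u_n\tr Z_n\to u\tr Z$ in distribution. It follows that $\kappa_{P_n}\to\kappa_P=1/2$, and that $L_{P_n}\to L_P$ locally uniformly. For large $n$ the sets $K_{P_n}$ are thus uniformly bounded, and their indicators converge to that of $K_P$ outside the null set $\{L_P=1/2\}$. Hence the norms $|\cdot|_{P_n}$ converge to $|\cdot|_P$. For fixed $x$, the functions $y\mapsto|y-x|_{P_n}-|y|_{P_n}$ are uniformly bounded and converge locally uniformly. Their $P_n$-integrals therefore converge to $\E(|X-x|_P-|X|_P)$. These integrals are convex in $x$ and their limit tends to infinity with $|x|$, so their minima converge as well. Thus $W_{P_n}\to W_P$ pointwise.
\end{proof}

No axiom can be omitted from Theorem~\ref{main}. For (A3) and (A4) this follows from Theorems~\ref{impossible} and~\ref{possible}. Without rotations in (A1), one may restrict the infimum in the definition of $D$ to the coordinate directions and their negatives. Without dilations, one may take $\inf_{u\in S}\PP(u\tr X\geq u\tr x-1)$. Without (A2), one may take the indicator of the set of those $x$ for which $(X-x)/|X-x|$ is uniform on $S$; for $P\in\Pac$ this set has at most one point. Nor can (A3) be relaxed to the requirement of \citet{Zuo_Serfling2000} that the depth be non-increasing along rays from a deepest point. Since $\max_xD(x;P)\geq1/(d+1)$, that requirement is met by
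\[ D(x;P)+\int_S\min\left\{\PP\left(u\tr X\geq u\tr x\right),\frac1{d+1}\right\}\mathrm d\sigma(u). \]
This function satisfies (A1), (A2) and (A4), but for the uniform distribution on a ball it is not constant on the set $\{D=0\}$.

Theorem~\ref{main} is a statement about populations, and its proof uses the freedom to move arbitrarily small amounts of mass. For a fixed sample size there are further possibilities. With two observations, the indicator of the closed ball that has them as the ends of a diameter is quasi-concave and invariant under similarities, and it depends only on their directions from $x$. That example is not affine invariant. We do not know whether affine invariance, quasi-concavity and dependence on directions alone single out the halfspace depth of samples in general position, up to a monotone transformation.

\end{document}
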